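\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\ECE}{\textsc{ECE}}
\newcommand{\CDL}{\textsc{CDL}}
\newcommand{\DTC}{\textsc{DTC}}
\newcommand{\smCal}{\textsc{smCal}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tO}{\widetilde{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{No Online Predictor Is Optimal for Both\\ Distance to Calibration and ECE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over $T$ rounds of online binary prediction, the optimal cumulative distance to calibration ($\DTC$) and Calibration Decision Loss ($\CDL$) are $T^{1/2+o(1)}$. The optimal Expected Calibration Error ($\ECE$) is $T^{\gamma+o(1)}$, where $0.58008<\gamma<0.60791$. Hartline, Wu, and Yang showed that post-processing a predictor with low $\DTC$ does not recover the other two rates. We determine which of the three rates can be attained together by \emph{any} predictor. Optimal $\DTC$ and optimal $\ECE$ are incompatible. Every $\ECE$-optimal predictor has $\DTC$ of $T^{\gamma-o(1)}$, as large as its $\ECE$. Every $\DTC$-optimal predictor has $\ECE$ at least $T^{(5\gamma-2)/(6\gamma-2)-o(1)}$, which exceeds $T^{0.6081}$. In contrast, optimal $\CDL$ is compatible with each of the others. One predictor has $\ECE=\tO(T^\gamma)$ and $\CDL=\tO(\sqrt T)$. Another has $\DTC$ and $\CDL$ of $\tO(\sqrt T)$, and its $\ECE$ of $O(T^{0.6614})$ is still below the classical $T^{2/3}$.
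\end{abstract}

\section{Introduction}

A weather forecaster is calibrated if it rains on a $p$ fraction of the days with forecast $p$. There are several ways to measure how far a predictor is from this ideal. The distance to calibration ($\DTC$) \cite{utc} and the equivalent smooth calibration error \cite{KF,FH} vary continuously with the predictions, which suits machine learning. The Expected Calibration Error ($\ECE$) \cite{FV} and the Calibration Decision Loss ($\CDL$) \cite{HW} are discontinuous, and they bound the loss of a decision-maker who takes the predictions at face value.

Hartline, Wu, and Yang \cite{HWY} asked whether a guarantee of the first kind can be converted into an optimal guarantee of the second kind. They showed that a post-processing algorithm that does not see the states turns an average $\DTC$ of $\epsilon$ into an average $\ECE$ and $\CDL$ of order $\sqrt\epsilon$, and no better. This leaves open whether the loss comes from post-processing or from the objectives themselves.

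Can a single online predictor, with no restriction on its design, be optimal for machine learning and for decision-making? We answer this for every combination of the three errors. The answer is no when the combination contains both $\DTC$ and $\ECE$, and yes otherwise. Table~\ref{tab:results} summarizes the bounds. Errors are cumulative throughout, and $\gamma$ is the minimax exponent of $\ECE$, which lies strictly between $0.58008$ and $0.60791$ \cite{Noarov}.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
 & $\DTC$ & $\CDL$ & $\ECE$\\ \hline
Each error optimized separately & $1/2$ & $1/2$ & $\gamma$\\ \hline
Any $\ECE$-optimal predictor (Corollary~\ref{cor:lower}) & $\ge\gamma$ & & $\gamma$\\
The predictor of Theorem~\ref{thm:ece} & $\gamma$ & $1/2$ & $\gamma$\\ \hline
Any $\DTC$-optimal predictor (Corollary~\ref{cor:lower}) & $1/2$ & & $\ge\frac{5\gamma-2}{6\gamma-2}>0.6081$\\
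The predictor of Theorem~\ref{thm:dtc} & $1/2$ & $1/2$ & $\le\frac{14-11\gamma}{22-18\gamma}<0.6614$
\end{tabular}
\caption{Exponents of $T$ in the worst-case expected errors.}
\label{tab:results}
\end{table}

The conflict has a simple source. To beat $T^{2/3}$ in $\ECE$, a predictor repairs old errors. If it has rained too often on the days with forecast $40\%$, the predictor announces $40\%$ on some later days when rain is much less likely. An optimal predictor needs such repairs over long distances. We show that a single affine test detects them, and so $\DTC$ detects them too. Low $\DTC$ therefore confines the predictor to local repairs, and the adversary can play many separate calibration games side by side. The result is that, for every integer $1\le\lambda\le T^{1/4}$, an oblivious adversary forces
\[
\E[\ECE+\lambda\cdot\DTC]\ \ge\ \lambda^{2-3\gamma}\,T^{\gamma-o(1)}.
\]

The positive results show that the conflict is specific to $\ECE$. Measured by $\CDL$, decision-makers lose only logarithmic factors when the predictor is also required to be optimal for $\DTC$, or also required to be optimal for $\ECE$. Thus the $\CDL$ gap of \cite{HWY} is a limitation of post-processing, while a gap in $\ECE$ remains for every predictor that keeps optimal $\DTC$.

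We do not determine the whole trade-off curve. Our bounds match at its $\ECE$-optimal end and leave a gap at its $\DTC$-optimal end. Our predictors come from the minimax theorem, and we make no claim about their running time.

\subsection{Related Work}

\paragraph{Calibration Error Metrics.}
B{\l}asiok et al.\ \cite{utc} introduced $\DTC$ and proved it equivalent to the smooth calibration error. Hu and Wu \cite{HW} introduced $\CDL$, building on \cite{KLST}. Adding noise to a smoothly calibrated predictor is studied in \cite{BN,HWY,GSTT}.

\paragraph{Online Calibration.}
For $\DTC$, the $O(\sqrt T)$ upper bound is due to \cite{QZ,ACRS} and the matching lower bound to Ji and Gu \cite{JG}. For $\CDL$ the rate is $\sqrt T$ up to a logarithm \cite{HW}. For $\ECE$, Foster and Vohra \cite{FV} gave $O(T^{2/3})$. Qiao and Valiant \cite{QV} introduced the sign-preservation game and showed $\gamma>1/2$, and Dagan et al.\ \cite{DDF} showed $\gamma<2/3$. Zou \cite{Zou} and Noarov \cite{Noarov} proved that adaptive and oblivious adversaries have the same exponent. Noarov also characterized it by sign preservation with reuse and a related weighted game.

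We use a probabilistic description of $\gamma$ of the same kind, and prove it in the form we need. We do not claim as new that sign preservation characterizes $\gamma$. We also borrow several tools: the minimax reduction from \cite{Hart}, early stopping from \cite{QV}, the repair of old errors at many scales from \cite{DDF}, and the use of an affine test to penalize compensation from \cite{JG}.

\paragraph{Simultaneous Guarantees.}
Hu, Tian, and Yang \cite{HTY} separate calibration from recalibration, in which the predictor must also match the squared loss of external hints. Frongillo et al.\ \cite{FLMS} study simultaneously optimal external regret for different proper losses. Our lower bound involves no hints and no loss requirement. Both objectives measure distance from the same set of perfectly calibrated predictions.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Mathematical Notations.}
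We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The symbol $\lesssim$ hides an absolute constant, and $\tO$ hides a power of $\log T$. For predictions $p_t\in[0,1]$ and states $\theta_t\in\{0,1\}$, let
\[
n_p=\sum_t\ind{p_t=p},\qquad e_p=\sum_t\ind{p_t=p}(\theta_t-p),\qquad \widehat p=p+e_p/n_p .
\]

\subsection{Measures of Calibration Error}

\begin{definition}[Errors for Decision-Making]
Let $\ECE=\sum_p|e_p|$ and
\[
\CDL=\sup_S\sum_t\big(S(\widehat{p_t},\theta_t)-S(p_t,\theta_t)\big),
\]
where $S$ ranges over proper scoring rules with values in $[0,1]$.
\end{definition}

\begin{definition}[Errors for Machine Learning]
Let $\smCal=\sup_f\sum_t f(p_t)(\theta_t-p_t)$, where $f:[0,1]\to[-1,1]$ is $1$-Lipschitz. Let $\DTC=T\cdot\inf\E|p-b|$, where $(p,\theta)$ has the empirical distribution and the infimum is over couplings with a variable $b$ satisfying $\E[\theta\mid b]=b$.
\end{definition}

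\begin{lemma}[{\cite[Theorem 7.3]{utc}}]\label{lem:smooth}
$\frac12\smCal\le\DTC\le2\,\smCal$. In particular, $\DTC\le2\,\ECE$.
\end{lemma}

We bound $\CDL$ by the standard reduction to threshold decisions \cite{KLST,HW}.

\begin{lemma}\label{lem:cdl}
$\CDL\le2\sup_{\mu\in[0,1]}\sum_p\big(|e_p|-n_p|p-\mu|\big)^+$.
\end{lemma}

\subsection{The Online Setting}

The horizon $T$ is known. In round $t$, the predictor chooses $p_t$ and the adversary simultaneously chooses $\theta_t$. Both may randomize and both see the past. Our upper bounds hold against all such adversaries. Our lower bound uses an \emph{oblivious} adversary, which ignores the predictions.

In the \emph{revealed-mean} game, the adversary adaptively announces $q_t\in[0,1]$, the predictor then chooses $p_t$, and $\theta_t$ is drawn with mean $q_t$. The next lemma is Hart's argument \cite{Hart}.

\begin{lemma}\label{lem:minimax}
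Let $\Psi$ be a function of the predictions and states. Suppose a predictor with values in a finite set guarantees $\E\Psi\le V$ in the revealed-mean game. Then some predictor guarantees $\E\Psi\le V$ in the original game.
\end{lemma}

We take $\Psi$ to be the sum of several errors, each divided by its target bound. Simultaneous guarantees then transfer with a constant loss.

We also use minimax inside our predictors. In a \emph{selection problem}, at most $T$ requests from a finite set arrive online, and the sequence $\mathbf q$ may end at any time. A rule answers request $t$ with one of $k$ options $o_t$. The nonempty set of allowed options depends only on the requests so far. At the end, a witness $\omega$ is taken from a finite set depending on $\mathbf q$. The cost has the form
\[
\sum_A c_A(\mathbf q,\omega)\,\ind{(t,o_t)\in A\text{ for some }t},\qquad c_A\ge0,
\]
where $A$ ranges over sets of (time, option) pairs.

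\begin{lemma}\label{lem:select}
Suppose that, for every distribution of $(\mathbf q,\omega)$, some online rule has expected cost at most $V$. Then one deterministic online rule has cost at most $kV$ for every $(\mathbf q,\omega)$.
\end{lemma}

\subsection{Records and the Calibration Exponent}

A positive error at $p$ can be repaired only if a later mean falls below $p$. A negative error can be repaired only if a later mean rises above $p$. This leads to the following definitions.

\begin{definition}[Walks and Records]
A \emph{walk} on $[n]$ is a random sequence of cells $X_1,\dots,X_M\in[n]$ on a finite probability space with a filtration $(\F_i)$. The event $\{M\ge i\}$, and on it the cell $X_i$, are $\F_i$-measurable. Step $i$ is a \emph{low record} if $X_u>X_i$ for all later $u$, and a \emph{high record} if $X_u<X_i$ for all later $u$. Its record probabilities are
\[
a_i=\Pr[i\text{ is a low record}\mid\F_i],\qquad b_i=\Pr[i\text{ is a high record}\mid\F_i].
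\]
\emph{Weak} records are defined in the same way with $\ge$ and $\le$.
\end{definition}

A \emph{subwalk} keeps or drops each step $i$ by an $\F_i$-measurable rule. It is a walk for the filtration at the kept steps. Dropping steps can only increase the record probabilities of the kept ones.

\begin{definition}\label{def:gamma}
Let $\gamma$ be the least number such that, for all $n$ and $s$, every walk on $[n]$ with at most $s$ steps satisfies
\[
H:=\E\sum_{i\le M}\sqrt{a_ib_i}\ \le\ n^{2\gamma-1}s^{\gamma}.
\]
Let $\nu=1/(1-\gamma)$.
\end{definition}

A one-step walk shows $\gamma\ge1/2$. There are at most $\min\{n,s\}$ records of each kind, so $H\le\min\{n,s\}\le n^{1/3}s^{2/3}$ and $\gamma\le2/3$. Thus $2\le\nu\le3$.

Theorem~\ref{thm:lower} with $\lambda=1$ and Theorem~\ref{thm:ece} show that $\gamma$ is the minimax exponent of $\ECE$. The bounds $0.58008<\gamma<0.60791$ of \cite{Noarov} on that exponent therefore apply. We use them only for the numerical values and for the strict inequalities $1/2<\gamma<2/3$.

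The lower bound needs walks that nearly attain Definition~\ref{def:gamma} with balanced probabilities.

\begin{lemma}\label{lem:balanced}
For every $\eta>0$ and all large $V$, there are $\pi>0$ and a walk on $[n]$ with at most $s$ steps such that $a_i,b_i\ge\pi$ at every step, and
\[
n^2s\le V,\qquad \E M\ge1,\qquad n\pi\,\E M\ge V^{\gamma-\eta}.
\]
Moreover, $n\to\infty$ as $V\to\infty$.
\end{lemma}

The upper bounds need three consequences of Definition~\ref{def:gamma}.

\begin{lemma}\label{lem:walks}
Consider a walk on $[n]$ and $\pi\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\sqrt{a_ib_i}\ge\pi$ at every step, then $\E M\lesssim n^{\nu-2}\pi^{-\nu}$.
\item[(b)] If both weak record probabilities are at least $\pi$ at every step, then the expected number of cells containing a weak record is $\lesssim n^{\nu-2}\pi^{1-\nu}\log(2/\pi)$.
\item[(c)] Suppose the walk never repeats a cell. Let $\I$ and $\D$ be random sets of steps along which the walk is increasing and decreasing, respectively. If $\Pr[i\in\I\mid\F_i]\ge\pi$ and $\Pr[i\in\D\mid\F_i]\ge\pi$ at every step, then $\E M\lesssim n^{\nu-2}\pi^{-\nu-2}$.
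\end{enumerate}
\end{lemma}

\section{The Trade-off between Distance to Calibration and ECE}\label{sec:lower}

Theorem~\ref{thm:lower} is our main result.

\begin{theorem}[Lower Bound for All Predictors]\label{thm:lower}
For every $\eta>0$, all large $T$, and every integer $1\le\lambda\le T^{1/4}$, there is an oblivious adversary against which every predictor has
\[
\E[\ECE+\lambda\cdot\DTC]\ \ge\ \lambda^{2-3\gamma}\,T^{\gamma-\eta}.
\]
\end{theorem}

To describe the adversary, take the walk of Lemma~\ref{lem:balanced} with $V=T/\lambda^3$ and parameter $\eta/2$. Fix an absolute constant $c_0\in(0,1/12]$ such that $\E|x+\mathrm{Bin}(\ell,q)|\ge c_0\sqrt\ell$ for all real $x$, all $\ell\ge1$, and all $q\in[1/4,3/4]$. Set
\[
w=\frac1{4\lambda},\qquad \rho=\frac{w}{3n},\qquad \ell=\lfloor(c_0/\rho)^2\rfloor .
\]
Partition the line into \emph{windows} $[Q-w/2,Q+w/2)$ with $Q\in\frac12+w\mathbb Z$. Partition each window into $3n$ cells of width $\rho$, and identify its middle $n$ cells with $[n]$.

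\begin{itemize}
\item Let $Q_1=\frac12,Q_2,\dots,Q_\lambda$ be the first $\lambda$ distinct points visited by a simple random walk on $\frac12+w\mathbb Z$. Draw $Q_{\lambda+1}\in\{0,1\}$ with mean $Q_\lambda$.
\item In phase $j=1,\dots,\lambda$, run an independent copy of the walk in the window of $Q_j$. For step $i$, play a \emph{block} of $\ell$ independent states whose mean $q_t$ is the midpoint of cell $X_i$.
\item Let $\tau$ be the last round of the phases. Play $\theta_t=Q_{\lambda+1}$ in all later rounds.
\end{itemize}

The sequence $(Q_j)$ is a martingale by optional stopping. All means in the phases lie in $[1/4,3/4]$, and $\tau\le\lambda s\ell\le\lambda^3n^2s\le T$.

Call a round $t\le\tau$ \emph{stray} if $p_t$ is outside the current window, and let
\[
\Sigma=\E\sum_{t\text{ stray}}|q_t-p_t|.
\]
Write $\ECE_\tau$ for the $\ECE$ of the first $\tau$ rounds. Lemma~\ref{lem:stray} says that stray rounds are expensive. Lemma~\ref{lem:local} says that, without them, the errors of the $\lambda$ games add up.

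\begin{lemma}\label{lem:stray}
$\E\,\ECE_\tau\le4\,\E\,\ECE$ and $\Sigma\le4\lambda\,\E\,\smCal+2\,\E\,\ECE$.
\end{lemma}

\begin{lemma}\label{lem:local}
$\lambda^2\,n\pi\,\E M\lesssim\E\,\ECE_\tau+\Sigma$.
\end{lemma}

Together with Lemma~\ref{lem:smooth}, these give $\lambda^2(T/\lambda^3)^{\gamma-\eta/2}\lesssim\E[\ECE+\lambda\cdot\DTC]$, which proves Theorem~\ref{thm:lower}. The only smooth tests in the proof are $f(p)=-p$ and $f(p)=1-p$. The theorem therefore holds with $\DTC$ replaced by any nonnegative error that dominates these two tests.

\begin{corollary}\label{cor:lower}
For every predictor, the worst-case expected errors satisfy the following.
\begin{enumerate}
\item[(a)] If $\ECE\le T^{\gamma+o(1)}$, then $\DTC\ge T^{\gamma-o(1)}$.
\item[(b)] If $\DTC\le T^{\beta+o(1)}$ with $\frac12\le\beta<\gamma$, then $\ECE\ge T^{\alpha-o(1)}$, where
\[
\alpha=\gamma+\frac{2-3\gamma}{3\gamma-1}\,(\gamma-\beta)>\gamma .
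\]
For $\beta=\frac12$, this is $\alpha=\frac{5\gamma-2}{6\gamma-2}>0.6081$.
\end{enumerate}
\end{corollary}

Corollary~\ref{cor:lower} also constrains post-processing, even by an algorithm that sees past states. Since $\DTC$ is $1$-Lipschitz in the predictions, turning a $\DTC$-optimal predictor into an $\ECE$-optimal one requires moving the predictions by $T^{\gamma-o(1)}$ in total, and the result is no longer $\DTC$-optimal.

\section{Simultaneously Optimal Predictors}\label{sec:upper}

By Lemma~\ref{lem:minimax}, we work in the revealed-mean game. We assume $T$ is large. Let $r_0$ be the power of two in $(T^{-1/2}/2,\,T^{-1/2}]$. All predictions are multiples of $r_0$. For a power of two $r$, an \emph{$r$-cell} is an interval $[kr,(k+1)r)$ with $k\in\mathbb Z$.

\subsection{Optimal ECE with Optimal CDL}

\begin{theorem}\label{thm:ece}
There is a predictor with $\E\,\ECE=\tO(T^\gamma)$ and $\E\,\CDL=\tO(\sqrt T)$ against every adversary.
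\end{theorem}

The \emph{scales} are the powers of two $r\in[r_0,1/16]$. The \emph{bins} of scale $r$ are the odd multiples of $r$, so each bin has a single scale. At scale $r$, the \emph{left bin} of $q$ is the bin $p$ with $q-p\in[2r,4r)$, and the \emph{right bin} is the one with $p-q\in[2r,4r)$.

\begin{itemize}
\item \textbf{Input}: the mean $q_t$.
\item \textbf{Repair round}: if a bin $p$ of scale $r$ has $e_p>1$ and $q_t\le p-r$, or has $e_p<-1$ and $q_t\ge p+r$, output such a $p$.
\item \textbf{Regular round}: otherwise, submit $q_t$ as a request to the rule of Lemma~\ref{lem:rule1}. The rule picks a scale and a side. Output the corresponding bin.
\end{itemize}

The rule must pick a bin in $[0,1]$. It may use scale $r$ only if $r$ is \emph{light}, meaning that at most $\sqrt T/r$ earlier requests lie in the $r$-cell of $q_t$. This restriction controls $\CDL$.

A use of a bin $p$ of scale $r$ by the rule is \emph{$+$open} if all later requests exceed $p-r$. It is \emph{$-$open} if all later requests are below $p+r$. It is \emph{open} if either holds. Let $m_p$ count the $+$open uses of $p$ as a left bin and the $-$open uses of $p$ as a right bin. Writing $r(p)$ for the scale of $p$, the cost of the rule is
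\begin{equation}\label{eq:cost1}
\sum_p r(p)\,m_p+\sum_{p\text{ with an open use}}\frac1{r(p)} .
\end{equation}
The first sum pays for bias that is never repaired, and the second for noise that is never repaired.

\begin{lemma}\label{lem:rule1}
Some online rule has cost \eqref{eq:cost1} at most $\tO(T^\gamma)$ on every sequence of at most $T$ requests.
\end{lemma}

\subsection{Optimal Distance to Calibration with Optimal CDL}

\begin{theorem}\label{thm:dtc}
There is a predictor such that, against every adversary,
\[
\E\,\DTC=\tO(\sqrt T),\qquad \E\,\CDL=\tO(\sqrt T),\qquad \E\,\ECE=\tO\Big(T^{\frac{14-11\gamma}{22-18\gamma}}\Big)=O(T^{0.6614}).
\]
\end{theorem}

This predictor repairs errors only locally. It also pairs each repair with the creation of an equal error nearby, so that smooth tests see almost nothing. Let $\kappa=(\nu+2)/5$. Let $\lambda$ be the largest power of two that is at most $T^{\kappa/(2+4\kappa)}$, and let $\epsilon=\lambda/\sqrt T$.

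Initially, $[0,1]$ is divided into $\lambda$ equal \emph{active} intervals. An active interval longer than $r_0$ is replaced by its two halves after it has served $\lceil T/\lambda\rceil$ rounds. At most $3\lambda$ intervals are ever active. Each interval $J$ has its own rule, with options $(r,+)$ and $(r,-)$ for the powers of two $r\in[r_0,|J|]$. For each option it keeps a nonnegative \emph{account} in each $r$-cell, initially zero. We say that predicting $p$ with probability $x$ puts \emph{bias} $x(q-p)$ on $p$.

\begin{itemize}
\item \textbf{Input}: the mean $q_t$. Round it to a nearest midpoint $q$ of an $r_0$-cell in $[0,1]$. Submit $q$ to the rule of the active interval $J\ni q$, given by Lemma~\ref{lem:rule2}.
\item On option $(r,+)$, put bias $\delta$ on the left endpoint of the $r$-cell of $q$, and add $\delta$ to that cell's account.
\item Withdraw up to $\delta$ from the $(r,+)$ accounts to the right, nearest first. Each withdrawal puts an equal negative bias on the left endpoint of its cell. Put any shortfall, as negative bias, on the right endpoint of $J$.
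\item Option $(r,-)$ is the mirror image.
\item \textbf{Output}: a prediction drawn with the probabilities that produce these biases, where $\delta$ is chosen to make the probabilities sum to $1$.
\end{itemize}

The sum of the probabilities increases continuously from $0$ to $\infty$ with $\delta$, so $\delta$ exists. Also $\delta\le r$, and the biases of a round sum to zero.

The accounts carry out a weighted form of patience sorting. For option $(r,+)$, their total is at most $r$ times the length of the longest nondecreasing sequence of $r$-cells among the rounds using that option. We therefore let a witness consist of sets of requests $\I_r,\D_r$ for each $r$, along which the $r$-cells are nondecreasing and nonincreasing, respectively. The cost of the rule is
\begin{equation}\label{eq:cost2}
\sum_r r\Big(\#\{t\in\I_r:o_t=(r,+)\}+\#\{t\in\D_r:o_t=(r,-)\}\Big)+\frac{\#\{\text{cells used}\}}{\epsilon}.
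\end{equation}
Here an $r$-cell is used if some request in it receives an option of scale $r$.

\begin{lemma}\label{lem:rule2}
For each interval $J$, some online rule has cost \eqref{eq:cost2} at most $\tO(\sqrt T)$ for every request sequence that $J$ can receive and every witness.
\end{lemma}

\section{Discussion}

Since $\DTC\le2\,\ECE$, one might expect that minimizing $\ECE$ also takes care of $\DTC$. Corollary~\ref{cor:lower} shows that an $\ECE$-optimal predictor gets no polynomial improvement over this inequality. A designer who wants both a continuous guarantee and a guarantee for decision-makers can have both at the optimal rate if the latter is measured by $\CDL$, and cannot if it is measured by $\ECE$.

Two questions remain. The first is the best $\ECE$ exponent of a $\DTC$-optimal predictor, which we place strictly between $\gamma$ and $2/3$. The predictor of Theorem~\ref{thm:dtc} never repairs noise, and Lemma~\ref{lem:walks}(c) may be loose, so there is room on the algorithmic side. The second is whether the simultaneous guarantees can be achieved in polynomial time.

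\begin{thebibliography}{99}\small
\bibitem{ACRS} E.~R. Arunachaleswaran, N.~Collina, A.~Roth, and M.~Shi. An elementary predictor obtaining $2\sqrt T+1$ distance to calibration. SODA, 2025.
\bibitem{utc} J.~B{\l}asiok, P.~Gopalan, L.~Hu, and P.~Nakkiran. A unifying theory of distance from calibration. STOC, 2023.
\bibitem{BN} J.~B{\l}asiok and P.~Nakkiran. Smooth ECE: Principled reliability diagrams via kernel smoothing. ICLR, 2024.
\bibitem{DDF} Y.~Dagan, C.~Daskalakis, M.~Fishelson, N.~Golowich, R.~Kleinberg, and P.~Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. STOC, 2025.
\bibitem{FH} D.~P. Foster and S.~Hart. Smooth calibration, leaky forecasts, finite recall, and Nash dynamics. \emph{Games and Economic Behavior}, 109:271--293, 2018.
\bibitem{FV} D.~P. Foster and R.~V. Vohra. Asymptotic calibration. \emph{Biometrika}, 85(2):379--390, 1998.
\bibitem{FLMS} R.~Frongillo, H.~Luo, N.~A. Mehta, and J.~Schneider. Toward simultaneously optimal regret in U-calibration. arXiv:2606.18527, 2026.
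\bibitem{GSTT} P.~Gopalan, K.~Stavropoulos, K.~Talwar, and P.~Tankala. The importance of being smoothly calibrated. FORC, 2026.
\bibitem{Hart} S.~Hart. Calibrated forecasts: The minimax proof. Preprint, 2022.
\bibitem{HWY} J.~Hartline, Y.~Wu, and Y.~Yang. Smooth calibration and decision making. arXiv preprint, 2025.
\bibitem{HTY} L.~Hu, K.~Tian, and C.~Yang. Optimal recalibration of an online predictor. arXiv:2607.19689, 2026.
\bibitem{HW} L.~Hu and Y.~Wu. Predict to minimize swap regret for all payoff-bounded tasks. FOCS, 2024.
\bibitem{JG} K.~Ji and Q.~Gu. A matching lower bound for online smooth calibration. arXiv:2611.16097, 2026.
\bibitem{KF} S.~M. Kakade and D.~P. Foster. Deterministic calibration and Nash equilibrium. \emph{Journal of Computer and System Sciences}, 74(1):115--130, 2008.
\bibitem{KLST} R.~Kleinberg, R.~Paes Leme, J.~Schneider, and Y.~Teng. U-calibration: Forecasting for an unknown agent. COLT, 2023.
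\bibitem{Noarov} G.~Noarov. Optimal sequential calibration. arXiv:2612.31356, 2026.
\bibitem{QV} M.~Qiao and G.~Valiant. Stronger calibration lower bounds via sidestepping. STOC, 2021.
\bibitem{QZ} M.~Qiao and L.~Zheng. On the distance from calibration in sequential prediction. arXiv:2402.07458, 2024.
\bibitem{Zou} Z.~Zou. The exponent of sequential calibration against adaptive and oblivious adversaries. arXiv:2612.26869, 2026.
\end{thebibliography}

\appendix

\section{Missing Proofs in Section~\ref{sec:prelim}}

\subsection{Proofs of Lemmas~\ref{lem:cdl}, \ref{lem:minimax}, and \ref{lem:select}}

\begin{proof}[Proof of Lemma~\ref{lem:cdl}]
For a proper rule $S$, the function $g(p)=S(p,1)-S(p,0)$ is a subgradient of the convex expected score. It is nondecreasing with values in $[-1,1]$, so the measure $dg$ has mass at most $2$. The loss at prediction $p$ is
\[
n_p\int_p^{\widehat p}\big(g(z)-g(p)\big)\,dz\le\int n_p|\widehat p-\mu|\,dg(\mu),
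\]
where the second integral is over the closed interval between $p$ and $\widehat p$. On this interval, $n_p|\widehat p-\mu|=|e_p|-n_p|p-\mu|$. Sum over $p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:minimax}]
With predictions restricted to the finite set, the original game is a finite zero-sum game. Given a mixed strategy of the adversary, the predictor computes $q_t=\Pr[\theta_t=1\mid\text{past}]$ and runs the revealed-mean predictor. The minimax theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
By the minimax theorem, some randomized online rule has expected cost at most $V$ for every $(\mathbf q,\omega)$. At each request, choose the option that this rule is most likely to choose given the requests so far. If our choices meet a set $A$, then those of the randomized rule meet $A$ with probability at least $1/k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:balanced}}

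\begin{proof}
We may assume $\eta<1/2$. By the definition of $\gamma$, some walk $W$ on $[n_0]$ with at most $s_0$ steps has $n_0H>(n_0^2s_0)^{\gamma-\eta/2}$. Since $H\le n_0$, we have $n_0\ge2$.

To compose two walks, replace each step of the outer walk by an independent copy of the inner walk, and order the pairs (outer cell, inner cell) lexicographically. A step is a low record whenever its outer and inner steps both are. So its low record probability is at least the product of the two. The same holds for high records.

Compose $k$ copies of $W$ and $k$ copies of its mirror image. The result has $n=n_0^{2k}$ cells and at most $s=s_0^{2k}$ steps. For a step, let $\bar a$ and $\bar b$ be the products of its $2k$ low and high record probabilities. Weight each step by $\sqrt{\bar a\bar b}$ times the probability of reaching it. By independence, the total weight is $H^{2k}$, and under the normalized weights the $2k$ pairs of factors are independent. Each pair takes finitely many values, all positive.

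Mirroring exchanges $a_i$ and $b_i$. Hence $\ln\bar a$ and $\ln\bar b$ have the same mean, say $\ln\pi_0$. By Chebyshev's inequality, at least half of the weight lies on steps with
\[
\bar a,\bar b\in[\pi_0e^{-C\sqrt k},\ \pi_0e^{C\sqrt k}],
\]
where $C$ depends only on $W$. Keep these steps. In the resulting subwalk, $a_i,b_i\ge\pi:=\pi_0e^{-C\sqrt k}$ and $\pi_0e^{C\sqrt k}\,\E M\ge H^{2k}/2$. Therefore
\[
n\pi\,\E M\ge\tfrac12e^{-2C\sqrt k}(n^2s)^{\gamma-\eta/2}.
\]
Take the largest $k$ with $n^2s\le V$. For large $V$, the right side is at least $V^{\gamma-\eta}$. Finally, if $\E M<1$, replace the walk by a one-step walk on $[n]$, which has $\pi=\E M=1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:walks}}

\begin{proof}[Proof of (a)]
Let $s=\lceil(2n^{2\gamma-1}/\pi)^\nu\rceil$. Applied to the first $s$ steps, Definition~\ref{def:gamma} gives $\pi s\Pr[M\ge s]\le n^{2\gamma-1}s^\gamma$. Thus $\Pr[M\ge s]\le1/2$. Conditioned on any atom of $\F_{js}$, the rest of the walk satisfies the same hypothesis. So $\Pr[M\ge js]\le2^{-j}$ and $\E M\le2s$. It remains to note that $(2\gamma-1)\nu=\nu-2$.
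\end{proof}

\begin{proof}[Proof of (b)]
By symmetry, it suffices to count weak high records. For $x\ge\pi$, consider the walks on $[n]$ in which every step has weak low record probability at least $\pi$ and weak high record probability at least $x$. Let $f(x)$ be the supremum, over these walks, of the expected number of cells containing a weak high record. Then $f(x)=0$ for $x>1$. We show that
\begin{equation}\label{eq:rec}
f(x)\le f(2x)+Cx\,n^{\nu-2}(\pi x)^{-\nu/2}.
\end{equation}
Since $\nu\ge2$, the last term is at most $Cn^{\nu-2}\pi^{1-\nu}$. Summing over $x=\pi,2\pi,\dots$ then proves (b).

Given such a walk, form a subwalk $Y$ as follows. Drop a step if an earlier kept step lies in the same cell and no step kept since then lies strictly to its right. If the dropped step is a weak high record, then that earlier step is a weak high record of $Y$. So passing to $Y$ loses no counted cell. In $Y$, any two visits to a cell are separated by a step strictly to its right.

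Call a step of $Y$ a \emph{return} if its cell has been visited before and all steps since the previous visit lie strictly to the right. These intermediate steps form a nonempty \emph{gap}. Let $Y'$ be the subwalk of steps that are not returns.

Map each return to the first step that attains the minimum of its gap. The left end of the gap is the latest earlier step whose cell is at most that of the image, and it lies strictly to the left of the image. So the image is not a return, and it determines the gap. The map is thus an injection into $Y'$, and $|Y|\le2|Y'|$.

If a step of $Y'$ is a weak low record of $Y$, all later visits to its cell are returns, so it is a low record of $Y'$. If it is a weak high record of $Y$, its cell is never visited again, so it is a high record of $Y'$. Part (a) therefore applies to $Y'$ with parameter $\sqrt{\pi x}$ and gives $\E|Y|\lesssim n^{\nu-2}(\pi x)^{-\nu/2}$.

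Now split the steps of $Y$ by their weak high record probability in $Y$. Those with probability below $2x$ contribute at most $2x\,\E|Y|$ weak high records in expectation. The others form a subwalk of the kind defining $f(2x)$. This proves \eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of (c)]
Let $h_i=\max\{X_u:u\in\I,\ u<i\}$, with $\max\emptyset=0$. Define $x_i=\ind{X_i>h_i}$ and $y_i=\ind{X_i>h_{i+1}}$. Then $x_i-y_i=\ind{i\in\I}$. Since $h_i$ is nondecreasing, $y_i\ge x_u$ whenever $u>i$ and $X_u<X_i$.

Let $\bar x_i=\E[x_i\mid\F_i]$, and define $\bar x_i'$ symmetrically from $\D$. Cover $[0,1]$ by intervals of length $\pi/2$. Classify the steps by the intervals containing $\bar x_i$ and $\bar x_i'$. This splits the walk into $O(\pi^{-2})$ subwalks.

Fix one subwalk, in which $\bar x_i\in[\xi,\xi+\pi/2)$ with $\xi\le1$. For a step $i$ in it, let $\sigma$ be its first later step to the left of $X_i$, with $\sigma=\infty$ if there is none. This is a stopping time, so
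\[
\xi\Pr[\sigma<\infty\mid\F_i]\le\E\big[x_\sigma\ind{\sigma<\infty}\mid\F_i\big]\le\E[y_i\mid\F_i]\le\bar x_i-\pi\le\xi-\frac\pi2 .
\]
Hence $\Pr[\sigma=\infty\mid\F_i]\ge\pi/2$. No cell repeats, so this is the low record probability in the subwalk. By symmetry, the high record probability is also at least $\pi/2$. Apply (a) to each subwalk and sum.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:lower}}

In this section, the history includes $Q_j$ from the start of phase $j$, and the field $\F_i$ of the current walk from the start of block $i$.

\subsection{Proof of Lemma~\ref{lem:stray}}

\begin{proof}
Given the first $\tau$ rounds, each value of $Q_{\lambda+1}$ has probability at least $1/4$. If $Q_{\lambda+1}=1$, no $e_p$ decreases afterwards. If $Q_{\lambda+1}=0$, no $e_p$ increases. Hence $\E\,\ECE\ge\frac14\E\,\ECE_\tau$.

For $t\le\tau$, let $Q(t)$ be the center of the current window. Apply the test $f(p)=Q_{\lambda+1}-p$. Each round after $\tau$ contributes $(Q_{\lambda+1}-p_t)^2\ge0$. For $t\le\tau$, the conditional mean of $Q_{\lambda+1}$ given the history through round $t$ is $Q(t)$. Thus
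\[
\E\sum_{t\le\tau}(Q(t)-p_t)(\theta_t-p_t)\le\E\,\smCal .
\]
Let $c(p)$ be the center of the window containing $p$. Since $|p-c(p)|\le w/2$,
\[
\sum_{t\le\tau}(p_t-c(p_t))(\theta_t-p_t)\le\frac w2\,\ECE_\tau .
\]
Add the two inequalities and replace $\theta_t$ by its conditional mean:
\[
\E\sum_{t\le\tau}(Q(t)-c(p_t))(q_t-p_t)\le\E\,\smCal+2w\,\E\,\ECE .
\]
A round that is not stray contributes zero. In a stray round, the two factors have the same sign and $|Q(t)-c(p_t)|\ge w$. So the left side is at least $w\Sigma$. Divide by $w=1/(4\lambda)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}

\begin{proof}
For a cell $k$, let $E_k$ be the running sum of $e_p$ over $p$ in that cell. At every time, $\sum_k|E_k|$ is at most the $\ECE$ so far. Index the blocks of all phases by $i$. Let $X_i$ be the cell of block $i$, and let $\Delta_i$ denote change during that block. In the following expected totals, $k$ ranges over the cells of the window of the relevant phase:
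\begin{align*}
P&=\E\sum_{\text{phases}}\sum_k|E_k|\text{ at the start of the phase},\\
A&=\E\sum_{\text{phases}}\sum_k|E_k|\text{ at the end of the phase},\\
I&=\E\sum_i|E_{X_i}|\text{ at the end of block }i,\\
G&=\E\sum_i\Big(\sum_{k<X_i}\Delta_iE_k^++\sum_{k>X_i}\Delta_iE_k^-\Big).
\end{align*}
Let $D$ be the expected sum of $|q_t-p_t|$ over the rounds in which $p_t$ lies in the current window but outside the current cell. Let $Z=\lambda\,\E M/\rho$. Since $\pi Z=12\lambda^2n\pi\,\E M$, our goal is $\pi Z\lesssim\E\,\ECE_\tau+\Sigma$.

\emph{Step 1: a $\pi$ fraction of new error survives its phase.} Fix a phase and a cell $k$. Telescope $E_k^+$ from the last block of the phase with $X_i\le k$, or from the start of the phase if there is none. This shows that $E_k^+$ at the end of the phase is at least
\[
\sum_i\ind{X_u>k\text{ for all later }u\text{ in the phase}}\Big(\ind{X_i=k}E_k^+(\text{end of block }i)+\ind{X_i>k}\Delta_iE_k^+\Big).
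\]
Given the history at the start of block $i$, the future of the walk is independent of that block. If $X_i\ge k$, the first indicator has conditional mean at least $\pi$. If $X_i>k$, then $E_k$ is a submartingale during the block, so $\Delta_iE_k^+$ has nonnegative conditional mean. The symmetric statements hold for $E_k^-$. Summing gives
\begin{equation}\label{eq:s1}
G\ge0,\qquad A\ge\pi(I+G).
\end{equation}

\emph{Step 2: biased predictions create error.} For $k<X_i$, use $|E_k|=2E_k^+-E_k$. For $k>X_i$, use $|E_k|=2E_k^-+E_k$. The expected changes of the linear terms sum to $-D$. The change of $|E_{X_i}|$ in block $i$ is at most its final value. Hence $A-P\le2G-D+I$. Since $A\ge0$,
\begin{equation}\label{eq:s2}
D\le P+2G+I .
\end{equation}

\emph{Step 3: accurate predictions collect noise.} Condition on the history at the start of a block. Let $m$ be the expected number of its rounds with $p_t$ outside the current cell. The final $E_{X_i}$ equals its initial value, plus the sum of $\theta_t-q_t$ over the whole block, minus that sum over the outside rounds, plus a bias of magnitude at most $\ell\rho/2\le c_0\sqrt\ell/2$. The outside sum is a martingale with second moment at most $m$. Therefore
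\[
\E|E_{X_i}|\ge\frac{c_0}2\sqrt\ell-\sqrt m\ge\frac{c_0}4\sqrt\ell-\frac{m}{c_0\sqrt\ell}.
\]
Each outside round has $|q_t-p_t|\ge\rho/2$. For large $T$ we have $\rho\le c_0$, so $\sqrt\ell\ge c_0/(2\rho)$. There are $\lambda\,\E M$ blocks in expectation. Summing over them gives
\begin{equation}\label{eq:s3}
Z\lesssim I+D+\Sigma .
\end{equation}

\emph{Step 4: other phases interfere only through stray rounds.} Before the phase of a window, every prediction in that window is stray. For each cell, stop $E_k$ at the start of the phase of its window, or at $\tau$ if that phase never comes. Split it into its bias and a martingale. The absolute biases have expected total at most $\Sigma$. A stray round has $|q_t-p_t|\ge w/3$, so the second moments of the martingales total at most $3\Sigma/w=12\lambda\Sigma$. At most $2/\rho$ cells meet $[0,1]$. By the Cauchy--Schwarz inequality and $\E M\ge1$,
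\begin{equation}\label{eq:s4}
P\le\Sigma+\sqrt{24\lambda\Sigma/\rho}\le\Sigma+\sqrt{24\,\Sigma Z}.
\end{equation}
After the phase of a window, and until $\tau$, every prediction in it is again stray. Multiply each $E_k$ by its sign at the end of the phase and take expectations. The later noise has mean zero, so
\begin{equation}\label{eq:s5}
\E\,\ECE_\tau\ge A-\Sigma .
\end{equation}

By \eqref{eq:s2}, \eqref{eq:s3}, and \eqref{eq:s4}, we have $Z\lesssim I+G+\Sigma+\sqrt{\Sigma Z}$, and hence $Z\lesssim I+G+\Sigma$. By \eqref{eq:s1} and \eqref{eq:s5}, we conclude that $\pi Z\lesssim A+\Sigma\lesssim\E\,\ECE_\tau+\Sigma$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:lower}}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $\lambda=\lceil T^u\rceil$ for a fixed $u\in(0,1/4)$. The worst-case expected errors satisfy
\[
\ECE+\lambda\cdot\DTC\ge T^{\gamma+(2-3\gamma)u-o(1)}.
\]
In (a), the first term is negligible because $\gamma<2/3$. So $\DTC\ge T^{\gamma-u}$ for large $T$, and $u$ can be arbitrarily small. In (b), the second term is negligible whenever $u<(\gamma-\beta)/(3\gamma-1)$. This bound is at most $1/6$. Let $u$ approach it.
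\end{proof}

\section{Missing Proofs in Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:rule1}}

\begin{proof}
The options and the cost depend only on how the requests compare with the multiples of $r_0$. We may therefore take the requests from a finite set. The cost \eqref{eq:cost1} has the form required by Lemma~\ref{lem:select}, with $O(\log T)$ options and a trivial witness. So it suffices to treat a known distribution of request sequences.

Let $\varepsilon=T^{\gamma-1}\ge r_0$. Conditioning on the first $t$ requests, define
\[
a_t(r)=\Pr[q_u>q_t-5r\text{ for all }u>t],\qquad b_t(r)=\Pr[q_u<q_t+5r\text{ for all }u>t].
\]
Call $r$ \emph{cheap} if $r\min\{a_t(r),b_t(r)\}\le\varepsilon$. The scale $r_0$ is always cheap and light. Use the largest scale $r$ that is both. Choose the left bin if $a_t(r)$ is the smaller probability and the right bin if $b_t(r)$ is.

Ties can be broken so that the bin is in $[0,1]$. If the left bin is negative, then $q_t<4r$, so $a_t(r)=1$ and the right bin is in $[0,1]$. The other boundary is symmetric.

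A $+$open use at scale $r$ implies the event in $a_t(r)$, and a $-$open use implies the event in $b_t(r)$. So the first sum in \eqref{eq:cost1} has expectation at most $\varepsilon T=T^\gamma$.

For the second sum, the scale $1/16$ contributes $O(1)$. If a smaller scale $r$ is used, then $2r$ is not light or not cheap.

\emph{Requests where $2r$ is not light.} They lie in $2r$-cells with more than $\sqrt T/(2r)$ requests. There are at most $2r\sqrt T$ such cells, and each leads to $O(1)$ bins of scale $r$. These bins cost $O(\sqrt T)$ in total.

\emph{Requests where $2r$ is not cheap.} They have $a_t(2r),b_t(2r)>\pi:=\varepsilon/(2r)$. Divide the line into half-open intervals of length $10r$, colored alternately with two colors. The requests of this type in one color form a walk, whose cells are the at most $1/r$ intervals of that color meeting $[0,1]$. Intervals of one color are $10r$ apart. So both weak record probabilities of this walk are at least $\pi$, and every open use at scale $r$ is a weak record. Each interval leads to $O(1)$ bins of scale $r$. By Lemma~\ref{lem:walks}(b), the expected cost of these bins is
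\[
\lesssim\frac1r\cdot r^{2-\nu}\Big(\frac{\varepsilon}{r}\Big)^{1-\nu}\log T=\varepsilon^{1-\nu}\log T=T^\gamma\log T .
\]
Summing over the $O(\log T)$ scales finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ece}}

\begin{proof}
Let $L=2\sqrt{\ln T}$. By the Azuma--Hoeffding inequality and a union bound, the following holds with probability at least $1-1/T$. For every bin and every $j$, the sum of $\theta_t-q_t$ over any $j$ consecutive predictions of that bin has magnitude at most $L\sqrt j$. Both errors are at most $T$, so we may assume this event. Fix a bin $p$ of scale $r$.

\emph{If $p$ has no open use, then $|e_p|\le1$.} If the rule never uses $p$, then $e_p=0$. Otherwise, the last use of $p$ is followed by a regular round with $q_t\le p-r$. That round is not a repair, so $e_p\le1$ at that time. Afterwards, $p$ is predicted only in repair rounds, and a repair that starts below $-1$ ends below $0$. So $e_p\le1$ at the end. Symmetrically, $e_p\ge-1$.

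\emph{In all cases,}
\begin{equation}\label{eq:bin}
|e_p|\le2+5r\,m_p+\frac{L^2}{4r}\qquad\text{and}\qquad|e_p|\le4r\,n_p+2L\sqrt{n_p}.
\end{equation}
Both are clear if $|e_p|\le2$. By symmetry, suppose the final $e_p$ exceeds $2$. Consider the last round that starts with $e_p\le1$. It ends with $e_p\le2$, and no later regular round has $q_t\le p-r$. So every later prediction of $p$ is either a repair with $q_t-p\le-r$, or a $+$open use as a left bin with $q_t-p<4r$. Suppose there are $j$ of the former and $j'\le m_p$ of the latter. Then
\[
e_p\le2-rj+4rj'+L\sqrt{j+j'}.
\]
The second bound in \eqref{eq:bin} is immediate. The first follows from $L\sqrt{x}\le rx+L^2/(4r)$.

There are at most $2\sqrt T$ bins. Thus $\ECE$ is at most $O(\sqrt T)$ plus $O(L^2)$ times the cost \eqref{eq:cost1}. By Lemma~\ref{lem:rule1}, this is $\tO(T^\gamma)$.

For $\CDL$, fix $\mu$ in Lemma~\ref{lem:cdl} and a scale $r$. The uses of a bin come from $O(1)$ $r$-cells, and the scale is light at every use. So $r\,m_p\lesssim\sqrt T$. By the first bound in \eqref{eq:bin}, the $O(1)$ bins with $|p-\mu|\le8r$ contribute $\tO(\sqrt T)$. By the second bound, every other bin contributes at most
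\[
\big(2L\sqrt{n_p}-\tfrac12n_p|p-\mu|\big)^+\le\frac{2L^2}{|p-\mu|}.
\]
These terms sum to $O(L^2r^{-1}\log T)=\tO(\sqrt T)$. Sum over the scales.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rule2}}

\begin{proof}
If $|J|=r_0$, every rule costs at most $Tr_0+1/\epsilon\le2\sqrt T$. Otherwise $J$ receives at most $\lceil T/\lambda\rceil$ requests. By Lemma~\ref{lem:select}, it suffices to treat a known distribution of requests and witnesses. Let $\F_t$ be generated by the first $t$ requests. Call $r$ \emph{cheap} at $t$ if
\[
r\min\big\{\Pr[t\in\I_r\mid\F_t],\ \Pr[t\in\D_r\mid\F_t]\big\}\le\epsilon .
\]
The scale $r_0$ is always cheap. Use the largest cheap scale, with the sign attaining the minimum. The first term of \eqref{eq:cost2} then has expectation at most $\epsilon\lceil T/\lambda\rceil\lesssim\sqrt T$.

Every used cell other than $J$ itself is a half of some $r$-cell that contains a request at which $r$ is not cheap. Fix $r>\epsilon$, and put $\pi=\epsilon/r$ and $m=1/(\lambda\epsilon)$. There are at most $1/(\lambda r)=m\pi$ $r$-cells in $J$. In each, take the first request at which $r$ is not cheap, if there is one. These requests form a walk that satisfies the hypothesis of Lemma~\ref{lem:walks}(c). Its expected length is therefore
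\[
\lesssim\min\{m^{\nu-2}\pi^{-4},\ m\pi\}\le(m^{\nu-2}\pi^{-4})^{1/5}(m\pi)^{4/5}=m^\kappa .
\]
Finally, $m^\kappa/\epsilon=\sqrt T\cdot T^{\kappa/2}\lambda^{-1-2\kappa}\lesssim\sqrt T$ by the choice of $\lambda$. Sum over the scales.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dtc}}

\begin{proof}
\emph{Bias.} Fix an interval $J$ and an option $(r,+)$. Let $B(k)$ be the total of the accounts in cells up to $k$. A round in cell $k_0$ leaves $B(k)$ unchanged for $k<k_0$. For $k\ge k_0$, it replaces $B(k)$ by $\max\{B(k),B(k_0)+\delta\}$. Since $\delta\le r$, induction shows that $B(k)$ is at most $r$ times the length of the longest nondecreasing sequence of cells, all at most $k$, among the rounds using this option.

The net positive bias of the option is held in its accounts, and an equal negative bias lies on the right endpoint of $J$. The option $(r,-)$ is symmetric. Apply Lemma~\ref{lem:rule2} with the longest monotone sequences as the witness. Let $\beta_{J,p}$ be the total bias that $J$ puts on $p$. On every run,
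\begin{equation}\label{eq:bias}
\sum_p\beta_{J,p}=0,\qquad\sum_p|\beta_{J,p}|=\tO(\sqrt T),
\end{equation}
and $J$ uses $\tO(\epsilon\sqrt T)=\tO(\lambda)$ cells. So at most $\tO(\lambda^2)$ predictions ever receive positive probability.

Let $x_t(p)$ be the probability of predicting $p$ in round $t$. Define
\[
\bar n_p=\sum_tx_t(p),\qquad\bar e_p=\sum_tx_t(p)(q_t-p).
\]
Rounding changes each mean by at most $r_0$, so $\sum_p|\bar e_p-\sum_J\beta_{J,p}|\le\sqrt T$.

\emph{The bound on $\ECE$.} By \eqref{eq:bias}, $\sum_p|\bar e_p|=\tO(\lambda\sqrt T)$. The differences $e_p-\bar e_p$ are martingales whose second moments total at most $T$. At most $\tO(\lambda^2)$ of them are nonzero on any run. By the Cauchy--Schwarz inequality, $\E\sum_p|e_p-\bar e_p|=\tO(\lambda\sqrt T)$. The resulting exponent is
\[
\frac12+\frac{\kappa}{2+4\kappa}=\frac{14-11\gamma}{22-18\gamma}.
\]
It is increasing in $\gamma$, and it is below $0.6614$ at $\gamma=0.60791$.

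\emph{The bound on $\DTC$.} Let $f:[0,1]\to[-1,1]$ be $1$-Lipschitz. It varies by at most $1/\lambda$ on each of the at most $3\lambda$ intervals. By \eqref{eq:bias}, $|\sum_pf(p)\bar e_p|=\tO(\sqrt T)$. Writing $f(p)=f(0)+\int_0^1f'(z)\ind{p>z}\,dz$ gives
\[
\Big|\sum_pf(p)(e_p-\bar e_p)\Big|\le\Big|\sum_p(e_p-\bar e_p)\Big|+\int_0^1\Big|\sum_{p>z}(e_p-\bar e_p)\Big|\,dz .
\]
Each sum on the right is a martingale with second moment at most $T$, and none depends on $f$. So $\E\,\smCal=\tO(\sqrt T)$, and Lemma~\ref{lem:smooth} applies.

\emph{The bound on $\CDL$.} The martingales $e_p-\bar e_p$ and $n_p-\bar n_p$ have bounded increments and total conditional variance at most $\bar n_p$. Apply Freedman's inequality, with a union bound over $p$ and over dyadic ranges of $\bar n_p$. With probability at least $1-1/T$, all of them have magnitude at most $L\sqrt{\bar n_p}+L^2$, for some $L=O(\sqrt{\log T})$. Assume this event.

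Fix $\mu$, and call $J$ \emph{far} if its distance from $\mu$ is at least $2|J|$. A round served by a far interval has $|q_t-p|\le|J|\le|p-\mu|/2$ for every possible prediction $p$. So far intervals contribute at most $\bar n_p|p-\mu|/2$ to $|\bar e_p|$. There are $O(1)$ other intervals of each length. By \eqref{eq:bias}, they contribute $\tO(\sqrt T)$ in total over all $p$. Since the predictions lie on a grid of spacing $r_0$,
\begin{align*}
\sum_p\big(|e_p|-n_p|p-\mu|\big)^+
&\le\tO(\sqrt T)+\sum_p\big(2L\sqrt{\bar n_p}-\tfrac12\bar n_p|p-\mu|\big)^+\\
&\le\tO(\sqrt T)+\sum_p\min\Big\{2L\sqrt T,\ \frac{2L^2}{|p-\mu|}\Big\}=\tO(\sqrt T).
\end{align*}
Lemma~\ref{lem:cdl} finishes the proof.
\end{proof}

\end{document}
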